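\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Closed-Form Dichotomy for Noisy Low-Rank Representation\\ and Related Nuclear Norm Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noiseless Low-Rank Representation (LRR) problem is solved by one singular value decomposition. We study how far such formulas extend if they may use arithmetic, radicals, and any finite number of eigenvalue problems of size at most $N$. For the problem
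\[
\min_Z\ \tfrac12\norm{\A(Z)-b}^2+\lambda\norm{Z}_*,
\]
we prove a dichotomy for \emph{every} linear operator $\A$ that has the standard exact-recovery certificate at one matrix of rank $r\ge11$. Either $\A$ is a multiple of an isometry and singular value thresholding solves the problem, or any formula for the optimal value needs $N\ge2^{r/2-3}$. This classifies all LRR dictionaries of rank at least $11$ under the squared Frobenius loss. For the equality-constrained problem on $m\times n$ matrices with $14\le m\le n$, we prove $N\ge2^{m/4-1}$ for every operator whose kernel has dimension between $1$ and $(m-2)/4$.
\end{abstract}

\section{Introduction}
Low-Rank Representation \cite{lrr} describes a data matrix as $X=AZ+E$, where $A$ is a dictionary, $Z$ has low rank and $E$ is noise. Liu, Sun and Yan \cite{lsy} considered the case $E=0$ and found the minimizer of $\norm{Z}_*$ from a Singular Value Decomposition (SVD). Their argument covers the category
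\begin{equation}\label{eq:azb}
\min_Z\ \norm{Z}_*,\quad\textrm{s.t.}\quad X=AZB.
\end{equation}
Applications need a noise term, and often more general measurements. With a linear operator $\A:\R^{m\times n}\to\R^p$ and a parameter $\lambda>0$, one is led to
\begin{equation}\label{eq:noisy}
\min_Z\ \tfrac12\norm{\A(Z)-b}^2+\lambda\norm{Z}_*
\end{equation}
and to its noiseless version
\begin{equation}\label{eq:exact}
\min_Z\ \norm{Z}_*,\quad\textrm{s.t.}\quad\A(Z)=b.
\end{equation}

Few closed forms are known for \eqref{eq:noisy}. Singular value thresholding \cite{svt} solves it when $\A$ is a multiple of an isometry. There are also formulas for special data, namely when the data matrix is its own dictionary or is diagonalized together with the dictionary \cite{fvr,ys}. The search for closed forms in related nearness problems continues \cite{wll}. For other operators one uses iterative methods, and it is natural to ask whether a formula has been overlooked.

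Galois theory has been used to rule out formulas for geometric optimization \cite{bajaj}, structure from motion \cite{nhs} and graph drawing \cite{bdeg}. Here unsolvability by radicals is not enough, because the SVD itself is unsolvable by radicals. A large algebraic degree, such as that of a generic semidefinite program \cite{nrs}, is not enough either, because a truncated SVD can have exponential degree. The relevant quantity is the size of the largest eigenvalue problem that a formula uses. This is essentially the measure of \cite{nhs} and the Galois width of Duff \cite{duff}. Moreover, a statement about generic operators would not answer the question, since dictionaries and sampling patterns give very special operators.

We will show that, among all operators with a recovery certificate of rank $r\ge11$, only the multiples of isometries allow \eqref{eq:noisy} to be solved without eigenvalue problems of size exponential in $r$. We will also show that \eqref{eq:azb} loses its closed form when a few of its equations are dropped. Both proofs continue the optimal value analytically to a matrix whose signed singular values cancel in pairs. There the problem reduces to one about rotations in $d$ planes, and we prove that interacting rotations force a symmetric Galois group on at least $2^{d-1}$ letters. Most of the work goes into showing that the rotations do interact for every operator in question.

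\section{A Dichotomy for Problem \eqref{eq:noisy}}
For a field $F$ of characteristic zero, let $F^{[N]}$ be the smallest subfield of its algebraic closure that contains $F$ and is closed under radicals and under roots of polynomials of degree at most $N$. It is a normal extension of $F$. A function $v$ of real data $x$ has a \emph{closed form of order $N$} if there is a countable field of constants $F_0\subset\C$ such that $v(x)\in F_0(x)^{[N]}$ for all $x$. This covers every terminating procedure built from arithmetic, radicals, comparisons, and SVDs or eigendecompositions of size at most $N$. The number of steps is unrestricted. The procedure may depend arbitrarily on $\A$ and $\lambda$, and only $b$ is treated as data.

We assume $m\le n$ and state our bounds for the optimal value. A closed form of order $N$ for a minimizer gives one of order $\max(N,m)$ for the value. So the bounds apply to minimizers whenever they exceed $m$.

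Write $K=\ker\A$, $L=K^\perp$ and $Q=\A^*\A$. For a matrix, $\norm{\cdot}$ is the spectral norm. Inner products and squared Euclidean norms are extended bilinearly to complex arguments. A \emph{frame} of rank $k$ is a pair $(U,V)$ with $U^TU=V^TV=I_k$, and its columns are denoted $u_i,v_i$. Its tangent space $T=T(U,V)=\{UX+X'V^T\}$ depends only on the two column spaces. The frame is \emph{regular} if $Q_T=P_TQ|_T$ is invertible, where $P_T$ is the orthogonal projector. For real frames this means $K\cap T=0$, or equivalently $P_TL=T$. We say that $\A$ \emph{certifies rank $r$} if, for one real regular frame of rank $r$, there is a matrix $Y$ with
\[
Y\in L,\qquad P_TY=UV^T,\qquad\norm{P_{T^\perp}Y}<1.
\]
This is the recovery condition of Cand\`es and Recht \cite{cr}. Every injective operator certifies rank $m$.

\begin{theorem}[Dichotomy]\label{thm:noisy}
Fix $\lambda>0$, and assume that $\A$ certifies rank $r\ge11$. If $\A^*\A=cI$, then thresholding the singular values of $\A^*(b)/c$ at $\lambda/c$ solves problem \eqref{eq:noisy}, which is a closed form of order $m$. Otherwise, every closed form for the optimal value of \eqref{eq:noisy} has order at least $2^{r/2-3}$.
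\end{theorem}

The theorem has two corollaries. The first settles noisy LRR with the squared Frobenius loss.

\begin{corollary}\label{cor:lrr}
Fix $\lambda>0$ and matrices $A,B$ with $r=\min(\rank A,\rank B)\ge11$. Consider
\[
\min_{Z,E}\ \lambda\norm{Z}_*+\tfrac12\norm{E}_F^2,\quad\textrm{s.t.}\quad X=AZB+E,
\]
with data $X$. If the nonzero singular values of $A$ are all equal, and so are those of $B$, then there is a closed form of order $r$. Otherwise, every closed form for the optimal value has order at least $2^{r/2-3}$.
\end{corollary}
\begin{proof}
Take skinny SVDs $A=U_A\Sigma_AV_A^T$ and $B=U_B\Sigma_BV_B^T$. By \cite[Lemma 2.3]{lsy}, the least nuclear norm of $Z$ subject to $V_A^TZU_B=Z'$ is $\norm{Z'}_*$. So the problem reduces to \eqref{eq:noisy} for the injective operator $Z'\mapsto\Sigma_AZ'\Sigma_B$. This is a multiple of an isometry exactly when $\Sigma_A$ and $\Sigma_B$ are scalar.
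\end{proof}

The second is the special case of entrywise weights, which includes noisy matrix completion.

\begin{corollary}
Consider $\min_Z\frac12\sum w_{ij}(Z_{ij}-X_{ij})^2+\lambda\norm{Z}_*$ with fixed $\lambda>0$ and fixed weights $w_{ij}\ge0$ that are not all equal. If sampling the entries with $w_{ij}>0$ certifies rank $r\ge11$, then every closed form for the optimal value has order at least $2^{r/2-3}$.
\end{corollary}

We prove Theorem \ref{thm:noisy} through four lemmas. Call a holomorphic germ $g(x)$ \emph{$N$-solvable} if it lies in $\C(x)^{[N]}$. The first lemma collects standard facts.

\begin{lemma}\label{lem:solv}
(a) Suppose $v$ has a closed form of order $N$, and $f(x,v(x))=0$ on a nonempty real open set, with $f\in\C[x,t]$ irreducible. Then every germ $g$ with $f(x,g(x))=0$ is $N$-solvable.

(b) Analytic continuation, partial differentiation and substitution of polynomial maps preserve $N$-solvability.

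(c) If a polynomial of degree $D>\max(N,4)$ over $\C(x)$ has Galois group $S_D$, then none of its roots is $N$-solvable.
\end{lemma}
\begin{proof}
(a) Enlarge $F_0$ to contain the coefficients of $f$. Choose $x^*$ in the open set with coordinates algebraically independent over $F_0$. As $F_0(x^*)\cong F_0(x)$, one root of $f$ lies in $\C(x)^{[N]}$. By normality all roots do.

(b) Continuation preserves the minimal polynomial, and the derivatives of $g$ lie in $\C(x,g)$. For a polynomial map $\phi$, the germ $g(\phi(u)+t)$ is $N$-solvable in $(u,t)$. So it suffices to show that one variable $t_1$ can be set to zero. The germ lies in a tower whose steps are cyclic or have degree at most $N$. Extend the order of vanishing along $t_1=0$ to a valuation of this tower. The residue fields form a tower of the same kind, and it contains the restricted germ. Cyclic steps are radical, because all roots of unity are present.

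(c) An $N$-solvable root lies in a tower of Galois extensions whose groups are cyclic or have order at most $N!$. Each step replaces the Galois group of the polynomial by a normal subgroup with a quotient of the same kind. The group $A_D$ is simple, nonabelian and of order greater than $N!$. So it survives every step, and the polynomial stays irreducible.
\end{proof}

The second lemma is the source of the exponential bound. We use two classical theorems. By Bertini's theorem, if a morphism from an irreducible variety to projective space has an image of dimension at least two, then the preimage of a general hyperplane is irreducible \cite[Theorem 3.3.1]{laz}. By the uniform position lemma, the points where a general line meets an irreducible plane curve of degree $D$ have monodromy group $S_D$ \cite[Chapter III, \S1]{acgh}.

\begin{lemma}\label{lem:torus}
Let $d\ge4$. Let $h$ be a holomorphic germ on $(\C\setminus0)^d$, algebraic over $\C(z)$, with $\partial_i\partial_jh\not\equiv0$ for all $i\ne j$. Let $g(\alpha,\beta)$ be the germ of the value of
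\begin{equation}\label{eq:torus}
\sum_{i=1}^d\left(\alpha_iz_i+\beta_i/z_i\right)+h(z)
\end{equation}
at a nondegenerate critical point. Then $g$ is not $N$-solvable for any $N<2^{d-1}$.
\end{lemma}
\begin{proof}
Put $x_i=z_i^2$ and $y_i=z_i^2\partial_ih$. The critical equations say that $(x_i,y_i)$ lies on the line $\ell_i=\{\alpha_ix+y=\beta_i\}$. Let $X\subset(\C^2)^d$ be the Zariski closure of the image of $z\mapsto(x_i,y_i)_{i\le d}$. It is irreducible of dimension $d$. For $I\subset\{1,\dots,d\}$, let $\pi_I$ be its projection to the planes indexed by $I$. The tuples of lines form a family of dimension $2d$, and those through a given point form one of dimension $d$. So general lines cut $X$ in a finite number $D$ of points, and they miss any given proper subvariety.

First, we show that $D\ge2^{d-1}$. The function field $\C(x,y)$ of $X$ is stable under each $\partial/\partial x_j$. For $i\neq j$ it therefore contains
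\[
\frac{\partial y_i/\partial x_j}{\partial y_j/\partial x_i}=\frac{z_i^3}{z_j^3},
\]
and hence $z_i/z_j$. So its degree over $\C(x)$ is at least $2^{d-1}$. General vertical lines $x_i=\mathrm{const}$ thus cut $X$ transversally in at least $2^{d-1}$ points. These points persist when the lines are perturbed.

Second, we show that the $D$ points have distinct images under $\pi_1$. If $I$ is nonempty and proper, then $\dim\pi_I(X)>|I|$, because $\partial y_i/\partial x_j\not\equiv0$ for $i\in I$ and $j\notin I$. Shrink $X$ to a dense open set on which all fibres of each such $\pi_I$ have dimension less than $d-|I|$. The pairs of points that agree in exactly the planes of $I$ form a set of dimension less than $2d-|I|$. The tuples of lines through such a pair form a family of dimension $|I|$. So general lines contain no such pair.

Third, cut $X$ successively by general lines $\ell_d,\dots,\ell_2$. Just before the cut by $\ell_j$, the projection $\pi_j$ is dominant. Indeed, if the earlier lines are vertical lines through a general point, then $\pi_j$ has rank two at that point, since $\partial y_j/\partial x_1\neq0$. This persists for nearby lines, and so holds for general ones. By Bertini's theorem we end with an irreducible curve. The closure of its image under $\pi_1$ is an irreducible plane curve $\gamma(x,y)=0$, which has degree $D$ by the second step. By uniform position, $\gamma(x,\beta_1-\alpha_1x)$ has Galois group $S_D$ over $\C(\alpha_1,\beta_1)$. With $\ell_2,\dots,\ell_d$ fixed, $x_1=(\partial g/\partial\alpha_1)^2$ is one of its roots. Lemma \ref{lem:solv}(b,c) finishes the proof.
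\end{proof}

To reach \eqref{eq:torus} from a matrix problem, let $k=2d$ or $k=2d+1$. Let $I_i$ and $J_i$ be the $k\times k$ matrices whose $i$th diagonal $2\times2$ block is the identity and the quarter turn, respectively, and whose other entries vanish. Put $O(\theta)=\exp\sum\theta_iJ_i$ and $z_i=e^{\sqrt{-1}\theta_i}$. Let $M_1=M_1(\alpha,\beta)$ be the linear combination of the $I_i$ and $J_i$ with $\ip{M_1}{O(\theta)}=\sum(\alpha_iz_i+\beta_i/z_i)$. A \emph{paired matrix} is a real matrix
\[
M_0=\diag(\mu_1,-\mu_1,\dots,\mu_d,-\mu_d),
\]
with one more entry $\mu_{d+1}$ if $k$ is odd, where the $|\mu_i|$ are distinct and nonzero. The matrix $O(\theta)^TM_0$ is symmetric, so each $O(\theta)$ is a critical point of $\ip{M_0}{\cdot}$ on $SO(k)$. The Hessian at the identity, in a skew direction $\Omega$, is $-\sum_{i<l}((M_0)_{ii}+(M_0)_{ll})\Omega_{il}^2$. So near the identity the $O(\theta)$ form a \emph{nondegenerate critical manifold}, that is, the Hessian is nondegenerate in the normal directions.

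We will use the following fact. It follows from the implicit function theorem, applied first in the normal and then in the tangential directions.
\begin{itemize}
\item[(P)] Let $\Phi=\Phi_0+\epsilon\Phi_1+O(\epsilon^2)$ be holomorphic, and let $X_0$ be a nondegenerate critical manifold of $\Phi_0$. A nondegenerate critical point of $\Phi_1|_{X_0}$ with value $g$ continues to a critical point of $\Phi$ with value $\Phi_0(X_0)+\epsilon g+O(\epsilon^2)$. This point is holomorphic in $\epsilon$ and in any further parameters, and it is nondegenerate for small $\epsilon\ne0$.
\end{itemize}
Note also that $\theta=0$ can always be made a nondegenerate critical point of \eqref{eq:torus}. One chooses $\alpha_i-\beta_i$ to cancel the gradient and takes $\alpha_i+\beta_i$ large.

The next two lemmas show that the rotations interact. For a matrix $R$, write $\widehat R=\left[\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right]$. The first step below is a version of the principle that non-defectivity at one rank gives identifiability at the rank below \cite{cm}.

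\begin{lemma}\label{lem:simple}
Let $L'\subset\R^{a\times c}$ be a subspace whose orthogonal projector $\pi$ is injective on the tangent space of some frame of rank two. Let $\Gamma$ be a positive definite matrix of size $a+c$. Then the kernels $\ker(\Gamma-\widehat R)$, $R\in L'$, that have dimension one span $\R^{a+c}$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the manifold of rank-one matrices, of dimension $s=a+c-1$. Call $Z=\xi\eta^T$ \emph{good} if $\pi$ is injective on $T(\xi,\eta)$ and no other point of $\mathcal R$ has the same image under $\pi$.

First, we show that the good points contain a dense open set. For $\xi\eta^T$ in a dense open set, there are $x\nparallel\xi$ and $y\nparallel\eta$ such that $\pi$ is injective on $T_2=T([\xi,x],[\eta,y])$. In particular $\pi$ is an immersion there. The semialgebraic set $\pi(\mathcal R)$ is locally an $s$-dimensional manifold outside a subset of smaller dimension. We discard the preimage of that subset. If now $\pi(\xi'\eta'^T)=\pi(\xi\eta^T)$, then $\pi T(\xi',\eta')\subset\pi T(\xi,\eta)$. The matrices $x\eta'^T$ and $\xi'y^T$ lie in both $T(\xi',\eta')$ and $T_2$. By injectivity on $T_2$, they lie in $T(\xi,\eta)$. So $\eta'\parallel\eta$ and $\xi'\parallel\xi$, and therefore $\xi'\eta'^T=\xi\eta^T$.

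Second, we prescribe a kernel vector $\zeta=(\xi,\eta)\ne0$. The equation $\widehat R\zeta=\Gamma\zeta$ specifies $R\eta$ and $R^T\xi$. It is consistent exactly on
\[
\mathcal Q=\{\zeta\ne0:\ \xi^T\Gamma_{11}\xi=\eta^T\Gamma_{22}\eta\},
\]
and there it specifies exactly $P_{T(\xi,\eta)}R$. The map $\zeta\mapsto\xi\eta^T$ makes $\mathcal Q$ a double cover of $\mathcal R$. Take any nonempty open set of good $\zeta\in\mathcal Q$. Over it, the pairs $(\zeta,R)$ with $R\in L'$ and $\widehat R\zeta=\Gamma\zeta$ form a manifold of dimension $s+(\dim L'-s)=\dim L'$. Choose a pair near which two quantities are constant: the dimension $e$ of $\mathcal E=\ker(\Gamma-\widehat R)$, and the rank of the differential of $(\zeta,R)\mapsto R$.

Third, we show that $e=1$. The fibres of the last map have dimension at most $e$. So the image $L''$ of its differential has codimension at most $e$ in $L'$. Since $e$ is constant, each $\zeta'=(\xi',\eta')\in\mathcal E$ extends to a smooth family of kernel vectors. Differentiation gives $\xi'^TR'\eta'=0$ for all $R'\in L''$. Thus all $\pi(\xi'\eta'^T)$ lie in one space of dimension at most $e$. With the normalization $\zeta'^T\Gamma\zeta'=2$, we also have $\ip{R}{\pi(\xi'\eta'^T)}=1$. So $[\zeta']\mapsto\pi(\xi'\eta'^T)$ maps the real projective space of $\mathcal E$ smoothly into an affine space of dimension $e-1$. As $\zeta$ is good, its image is a regular value with exactly one preimage. If $e\ge2$, this is impossible, since a map from a closed $(e-1)$-manifold to $\R^{e-1}$ has degree zero modulo two.

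So a dense subset of $\mathcal Q$ consists of generators of one-dimensional kernels. Finally, $\mathcal Q$ spans $\R^{a+c}$, because it contains vectors $(\xi,\pm\eta)$ with $\xi$ and $\eta$ in any given directions.
\end{proof}

Take a regular frame of rank $k$, a matrix $R\in L\cap T^\perp$ and a diagonal $k\times k$ matrix $S$. Define a self-adjoint operator $C$ on $T$ and, if $Q_T-C$ is invertible, a bilinear form $H$ on $k\times k$ matrices by
\begin{equation}\label{eq:H}
\ip{\Xi}{C\Xi}=2\ip{R}{\Xi VSU^T\Xi},\qquad H(X,X')=\ip{UXV^T}{(Q_T-C)^{-1}(UX'V^T)}.
\end{equation}
Explicitly, $C\Xi=R\Xi^TUSV^T+USV^T\Xi^TR$.

\begin{lemma}\label{lem:couple}
Let $k=2d+1\ge5$. Assume that some real frame of rank $k+2$ is regular, and that $Q$ is not a multiple of the identity. Then there are a real regular frame of rank $k$, a matrix $R\in L\cap T^\perp$ and a paired matrix $M_0$ such that, for $S=M_0^{-1}$, the operator $Q_T-C$ is invertible and $H(I_i,I_j)\ne0$ for all $i\ne j$.
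\end{lemma}
\begin{proof}
Parametrize $L\cap T^\perp$ by $R=QX-QQ_T^{-1}P_TQX$ with $X\in\R^{m\times n}$. Let $S=\diag(s_1,-s_1,\dots,s_d,-s_d,s_{d+1})$. Each $H(I_i,I_j)$ is then a rational function on the irreducible variety of parameters $(U,V,X,s)$, and permuting the blocks permutes these functions. If they are not identically zero, a general parameter has all the required properties. So we assume that
\begin{equation}\label{eq:vanish}
H(I_1,I_2)=0\quad\text{wherever it is defined},
\end{equation}
and prove that $Q$ is scalar.

First, we show that $Q$ is invertible and $Q^{-1}(uv^T)\in T(u,v)$ for all unit vectors $u,v$. Take a frame that extends to a regular frame of rank $k+2$. Such frames form a dense open set, which is defined by a condition on the column spaces. Put $S=\diag(0,\dots,0,1)$. Then $C$ is unchanged by independent orthogonal changes of the first $k-1$ columns of $U$ and of $V$. Averaging \eqref{eq:vanish} over the signs of $v_2$ and $v_4$ gives
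\begin{equation}\label{eq:pairs}
\ip{uv^T}{(Q_T-C)^{-1}(u'v'^T)}=0
\end{equation}
for all orthonormal pairs $u,u'$ in $\mathrm{span}(u_1,\dots,u_{k-1})$ and $v,v'$ in $\mathrm{span}(v_1,\dots,v_{k-1})$.

Suppose that $\ker(Q_T-C)$ is spanned by one matrix $\Xi$. Replace $R$ by $tR$ in \eqref{eq:pairs}, multiply by $1-t$, and let $t\to1$. As $Q_T$ is positive definite, we obtain $(u^T\Xi v)(u'^T\Xi v')=0$. Both factors are analytic on the connected manifold of such pairs. So one of them vanishes identically, which means that $u^T\Xi v=0$ for all $u,v$ in these spans.

Identify $\mathcal S=\{\xi v_k^T+u_k\eta^T:\xi\perp U,\ \eta\perp V\}$ with the space of pairs $(\xi,\eta)$, and identify $T^\perp$ with $\R^{(m-k)\times(n-k)}$. Then $C=\widehat RP_{\mathcal S}$. With the positive definite operator $\Gamma=(P_{\mathcal S}Q_T^{-1}|_{\mathcal S})^{-1}$, we have
\[
\ker(Q_T-C)=Q_T^{-1}\Gamma\ker(\Gamma-\widehat R).
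\]
The orthogonal complement of $L'=L\cap T^\perp$ in $T^\perp$ is $P_{T^\perp}K$. By regularity of the extended frame, it meets the tangent space of the two extra columns only in zero. So Lemma \ref{lem:simple} applies, and the matrices $\Xi$ above span $Q_T^{-1}\mathcal S$. It follows that $Q_T^{-1}(uv^T)\perp\mathcal S$.

Now fix unit vectors $u,v$ in the column spaces of $U,V$, and put $\Xi_0=Q_T^{-1}(uv^T)$. We may choose $u_k\perp u$ and $v_k\perp v$ freely in these spaces. The last conclusion, equation \eqref{eq:pairs} with $R=0$, and $\Xi_0\in T$ together give $u'^T\Xi_0v'=0$ for all $u'\perp u$ in $\R^m$ and $v'\perp v$ in $\R^n$. Hence $\Xi_0\in T(u,v)$, and $\Xi_0=Q_{T(u,v)}^{-1}(uv^T)$ does not depend on the frame. So $U^T(Q\Xi_0-uv^T)=0$ for all nearby $U$ whose span contains $u$. This forces $Q\Xi_0=uv^T$. The argument applies to a dense set of $(u,v)$. So $Q$ is onto, and the claim follows by continuity.

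Second, we determine the form of $Q^{-1}$. The expression $\ip{uv^T}{Q^{-1}(u'v'^T)}$ is a bilinear form in the matrices $uu'^T$ and $vv'^T$. The matrices $uu'^T$ with $u\perp u'$ span the traceless matrices. So this form vanishes when both arguments are traceless, and hence
\[
Q^{-1}Z=G_1Z+ZG_2
\]
for some $G_1,G_2$. By averaging with the adjoint, we may take both to be symmetric.

Third, suppose that $G_1$ is not scalar. The case of $G_2$ follows by transposition. Let $v_1,\dots,v_k,y$ be orthonormal eigenvectors of $G_2$, with $G_2y=\nu y$, and put $G=(G_1+\nu I)^{-1}$. This matrix is positive definite. Choose $U$ so that its span is not invariant under $G_1$ and $F=(U^TGU)^{-1}$ is not scalar. Choose $x\perp U$ with $a=U^TG_1x\ne0$, and put $R=xy^T$. Direct substitution gives
\[
Q_T^{-1}(u_iv_i^T)=G_1u_iv_i^T+u_iv_i^TG_2,\quad CQ_T^{-1}(u_iv_i^T)=S_{ii}a_iu_iy^T,\quad Q_T^{-1}(u_iy^T)=UFe_iy^T.
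\]
Replace $R$ by $tR$. The coefficient of $t^2$ in $H(I_1,I_2)$ is
\[
\sum_{i\in\{1,2\}}\sum_{j\in\{3,4\}}S_{ii}S_{jj}a_ia_jF_{ij}.
\]
Within the span of $U$, a general orthonormal pair $u_1,u_3$ has $a_1a_3F_{13}\ne0$. Since $k\ge5$, we can complete it to an orthonormal basis with $a_2=a_4=0$. For $s_1s_2\ne0$ the coefficient is then nonzero, contrary to \eqref{eq:vanish}. So $G_1$, $G_2$ and $Q$ are scalar.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
The first assertion follows from \cite{svt} by completing the square. For the second, let $d=\lfloor(r-3)/2\rfloor\ge4$ and $k=2d+1\le r-2$. Note that $d-1\ge r/2-3$. Suppose that the optimal value $v(b,\lambda)$ has a closed form of order $N<2^{d-1}$ for the given $\lambda$. Since $v(tb,t\lambda)=t^2v(b,\lambda)$ for $t>0$, it has one as a function of $(b,\lambda)$.

First, we place the critical values on one irreducible variety. Let $\mathcal X$ consist of the complex tuples $(U,V,P,b,\lambda)$, with $(U,V)$ a regular frame of rank $k$ and $P=P^T$, such that
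\begin{equation}\label{eq:kkt}
P_T\A^*\big(b-\A(UPV^T)\big)=\lambda UV^T.
\end{equation}
These equations are linear in $(P,b,\lambda)$ and have constant rank. The variety of frames is irreducible, as $k<m$. So $\mathcal X$ is smooth and irreducible. Let $\mathcal V$ be the Zariski closure of its image under
\[
(U,V,P,b,\lambda)\mapsto\big(b,\ \lambda,\ \tfrac12\|\A(UPV^T)-b\|^2+\lambda\tr P\big).
\]
Let $\mathcal X_+$ be the set of real points with $P\succ0$ and $\|P_{T^\perp}\A^*(b-\A(UPV^T))\|<\lambda$. At these points, $UPV^T$ solves \eqref{eq:noisy} by the subgradient condition.

The set $\mathcal X_+$ is nonempty. To see this, take the certificate $Y$ of rank $r$, and take $Y_1\in L$ whose projection to the rank-$r$ tangent space is $\sum_{i>k}u_iv_i^T$. For small $\delta>0$, the matrix $Y-\delta Y_1$ is a certificate for the first $k$ columns. Writing it as $\A^*(w)$, we get the point $P=I$, $\lambda=1$, $b=\A(UV^T)+w$. Being open in the real locus of $\mathcal X$, the set $\mathcal X_+$ is Zariski dense. Its image lies in the graph of the semialgebraic function $v$. Hence $\dim\mathcal V\le p+1$.

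Second, we construct a branch of $\mathcal V$. Take $U,V,R,M_0$ from Lemma \ref{lem:couple}, and now choose $w$ with $\A^*(w)=R$. For a complex matrix $Z$ of rank $k$ near $UM_0V^T$, let $\Pi$ be the symmetric projector onto its column space. Put $\tilde U=\Pi U(U^T\Pi U)^{-1/2}$, and define $\tilde V$ likewise. Then $Z=\tilde U\kappa(Z)\tilde V^T$ with $\kappa(Z)=\tilde U^TZ\tilde V$. For $O\in SO(k,\C)$ near the identity, put
\[
\Psi(Z,O)=\tfrac12\norm{\A(Z)-b}^2+\lambda\ip{O}{\kappa(Z)}.
\]
At a critical point of $\Psi$, the matrix $P=O^T\kappa(Z)$ is symmetric. Since $\tilde U^Td\tilde U$ and $\tilde V^Td\tilde V$ are skew, we then have $\ip{O}{d\kappa}=\ip{\tilde UO\tilde V^T}{dZ}$. So \eqref{eq:kkt} holds for the frame $(\tilde UO,\tilde V)$, and $(b,\lambda,\Psi)\in\mathcal V$.

Let $b=\A(UMV^T)+w$, with $M$ near $M_0$. As $R\in T^\perp$, the matrix $Z=UMV^T$ is a critical point of the first term of $\Psi$. The nearby matrices of rank $k$ are
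\[
Z=UMV^T+\Xi+P_{T^\perp}(\Xi VM^{-1}U^T\Xi)+O(\norm{\Xi}^3),\qquad\Xi\in T,
\]
and they have $\kappa(Z)=M+U^T\Xi V+O(\norm{\Xi}^2)$. So for $M=M_0$ the Hessian of the first term is the invertible operator $Q_T-C$. Put $\lambda=\epsilon$ and $M=M_0+\epsilon M_1(\alpha,\beta)$. Eliminating $Z$ by the implicit function theorem turns $\Psi$ into
\[
\tfrac12\norm{w}^2+\epsilon\Big[\ip{M_0}{O}+\epsilon\big(\ip{M_1}{O}-\tfrac12H(O,O)\big)+O(\epsilon^2)\Big].
\]
By (P), the function $\Psi$ has a critical value
\begin{equation}\label{eq:expansion}
\tfrac12\norm{w}^2+\epsilon\mu_{d+1}+\epsilon^2g(\alpha,\beta)+O(\epsilon^3).
\end{equation}
Here $g$ is a nondegenerate critical value of \eqref{eq:torus} with $h=-\frac12H(O(\theta),O(\theta))$. For small $\epsilon\neq0$ the critical point of $\Psi$ is nondegenerate. So its value extends to a holomorphic germ $\tilde v$ in all the variables $(b,\lambda)$, with graph in $\mathcal V$.

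Third, we conclude. By the second step, $\mathcal V$ is an irreducible hypersurface that dominates the space of $(b,\lambda)$. The projection of $\mathcal X_+$ to this space is Zariski dense and semialgebraic, so it has interior points. Lemma \ref{lem:solv}(a) shows that $\tilde v$ is $N$-solvable. By Lemma \ref{lem:solv}(b), so are \eqref{eq:expansion} and its Taylor coefficient $g$. But $h$ is a Laurent polynomial in $z$, and its coefficient of $\cos\theta_i\cos\theta_j$ is $-H(I_i,I_j)\neq0$. This contradicts Lemma \ref{lem:torus}.
\end{proof}

\section{A Lower Bound for Problem \eqref{eq:exact}}
Problem \eqref{eq:exact} is trivial when $\A$ is injective. A single undetermined direction already makes the order exponential, whatever that direction is.

\begin{theorem}[Small kernels]\label{thm:exact}
Assume $14\le m\le n$, and let $q=\dim\ker\A$ satisfy $1\le q\le(m-2)/4$. Then every closed form for the optimal value of problem \eqref{eq:exact} has order at least $2^{\lfloor m/2\rfloor-q-1}\ge2^{m/4-1}$.
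\end{theorem}

Again there are two corollaries. The first follows from the reduction used for Corollary \ref{cor:lrr}.

\begin{corollary}
Let $r=\min(\rank A,\rank B)\ge14$. Replace the span of the scalar equations in \eqref{eq:azb} by any subspace of codimension between $1$ and $(r-2)/4$. Then every closed form for the optimal value has order at least $2^{r/4-1}$.
\end{corollary}

The second classifies completion problems with large blocks.

\begin{corollary}
Partition the rows and columns into groups of size at least $s\ge13$, and let $\A$ observe some of the resulting blocks. If the observed blocks form rectangles with no rows or columns in common, then filling in zeros solves \eqref{eq:exact}. Otherwise, every closed form for the optimal value has order at least $2^{s/2-2}$.
\end{corollary}
\begin{proof}
The nuclear norm is at least the sum of the nuclear norms of the diagonal blocks, which gives the first assertion. Otherwise, some $2\times2$ array of blocks has exactly three observed blocks. So some submatrix of size $(s+1)\times(s+1)$ has exactly one missing entry. Set all data outside it to zero. Passing to a submatrix does not increase the nuclear norm, so the optimal value is that of the submatrix. Apply Theorem \ref{thm:exact} with $q=1$.
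\end{proof}

The proof of Theorem \ref{thm:exact} needs two more lemmas. Let $\D_j$ be the manifold of matrices with $\norm{Y}\le1$ that have exactly $j$ singular values equal to $1$. For $Y\in\D_j$, let $T(Y)$ be the tangent space of the frame formed by the corresponding singular vectors. The first lemma adapts a topological argument of Barvinok \cite{barvinok} from the semidefinite cone to the spectral ball.

\begin{lemma}\label{lem:boundary}
Let $K'$ be a nonzero proper subspace of $\R^{m'\times n'}$, and let $L'=K'^\perp$. Let $\mathcal G$ be the intersection of the spectral unit ball with a translate of $L'$ that meets the open ball. Then some $Y\in\mathcal G$ has $K'\cap T(Y)\ne0$ and $L'\cap T(Y)^\perp=0$.
\end{lemma}
\begin{proof}
If $L'\cap T(Y)^\perp\ne0$, we can move along this space until another singular value reaches $1$. This enlarges $T(Y)$. So it suffices to find $Y$ with the first property. Suppose there is none. Let $j\ge1$ be maximal such that $\mathcal G$ meets $\D_j$. For every $Y\in\mathcal G\cap\D_j$, the projection $L'\to T(Y)$ is then bijective. As $K'\ne0$, we have $a=m'-j+1\ge2$ and $c=n'-j+1\ge2$.

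Fix $j-1$ of the top singular pairs of one such $Y$. The corresponding face of $\mathcal G$ is a section of the unit ball of $\R^{a\times c}$ by an affine space of dimension $a+c-1$. It meets the open ball, because the bijection lets us lower the $j$th singular value. So its boundary is a sphere of dimension $a+c-2\ge2$. Each boundary point lies in $\D_j$ and is determined by its extra singular pair $uv^T$. This gives a continuous injection of the sphere into $(S^{a-1}\times S^{c-1})/\pm1$, a connected manifold of the same dimension. By invariance of domain it is a homeomorphism. But the sphere is simply connected, while the target has a connected double cover.
\end{proof}

\begin{lemma}\label{lem:frame}
Under the assumptions of Theorem \ref{thm:exact}, put $d=\lfloor m/2\rfloor-q$ and $k=2d$. There is a real regular frame of rank $k$ with the following properties, where $\D_j'=\D_j\cap T^\perp$.

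(i) The map $\Omega\mapsto P_K(U\Omega V^T)$ sends the skew matrices onto $K$.

(ii) We have $UV^T+Y'\in L$ for some $Y'\in T^\perp$ with $\norm{Y'}<1$.

(iii) For each $j$, the point $-P_K(UV^T)$ is a regular value of $P_K:\D_j'\to K$.
\end{lemma}
\begin{proof}
Choose $q$ functionals $W\mapsto x_i^TWy_i$ that separate the points of $K$. Every frame with $U\perp x_i$ and $V\perp y_i$ for all $i$ is regular. Choose such a $U$. Then choose each $v_l$ orthogonal to the $y_i$, to the earlier columns, and to all $W^Tu_l$ with $W\in K$. These are at most $2q+k-1<n$ conditions. We obtain a regular frame with $UV^T\in L$. Regularity means that $P_K$ maps $T^\perp$ onto $K$, so (ii) holds for all nearby frames.

Next, (i) holds for a general frame. Suppose that the first $2i$ columns form a regular frame, and that the functionals $\ip{UJ_lV^T}{\cdot}$ with $l\le i$ vanish at some $0\ne W\in K$. Then $W$ has a nonzero component outside the tangent space of these columns. So the next two columns can be chosen with $\ip{UJ_{i+1}V^T}{W}\ne0$. By induction, for a general frame the common kernel in $K$ of the first $i$ functionals has dimension at most $\max(q-i,0)$. Since $d>q$, we obtain a regular frame with both (i) and (ii).

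By (i), the map $O\mapsto P_K(UOV^T)$ is a submersion at the identity of $SO(k)$. By Sard's theorem, replacing $U$ by $UO$ for a suitable $O$ near the identity gives (iii). This change preserves $T$, (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take the frame of Lemma \ref{lem:frame}. The assumptions give $d>q$ and $d\ge4$. By duality, the optimal value for $b=\A(Z)$ is
\[
v(Z)=\max\{\ip{Z}{Y}:\ Y\in L,\ \norm{Y}\le1\}.
\]
Suppose that it has a closed form of order $N<2^{d-1}$. Apply Lemma \ref{lem:boundary} in $T^\perp$, with $K'=P_{T^\perp}K$ and the affine space $\{Y':UV^T+Y'\in L\}$. We obtain $Y'\in\D_j'$ such that $Y_0=UV^T+Y'$ satisfies
\begin{equation}\label{eq:Y0}
Y_0\in L\cap\D_\rho,\qquad K\cap T(Y_0)\ne0,\qquad L\cap T(Y_0)^\perp=0,
\end{equation}
where $\rho=k+j$. Extend $(U,V)$ to the frame $(U_\rho,V_\rho)$ of top singular vectors of $Y_0$. Write $Y_0=U_\rho V_\rho^T+Y_\perp$ and $E'=U_\rho V_\rho^T-UV^T$.

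First, we express $v$ as a critical value. The normal space of $\D_\rho$ at $Y_0$ is $\{U_\rho PV_\rho^T:P=P^T\}$. For a tangent vector $\Delta$, the matrix $\Omega=U_\rho^T\Delta V_\rho$ is skew. Let $\zeta_i$ consist of the components of $\Delta v_i$ and $\Delta^Tu_i$ orthogonal to $U_\rho$ and $V_\rho$. On $\D_\rho$, the Schur complement of $I-\widehat Y$ onto $\ker(I-\widehat Y_0)$ vanishes. Expanding it to second order shows that the Hessian of $\ip{\sum_{i\le\rho}\nu_iu_iv_i^T}{\cdot}$ on $\D_\rho$ is
\begin{equation}\label{eq:hess}
-\sum_{i<l}(\nu_i+\nu_l)\Omega_{il}^2-\sum_i\nu_i\,\zeta_i^T(I-\widehat Y_\perp)^{-1}\zeta_i.
\end{equation}

By (iii), the space $L$ is transversal at $Y_0$ to the submanifold $\D^0=\{UO(\theta)V^T+Y'':Y''\in\D_j'\}$ of $\D_\rho$, and hence to $\D_\rho$. So $X=L\cap\D_\rho$ and $X_0=L\cap\D^0$ are analytic manifolds near $Y_0$. If all $\nu_i=1$, then \eqref{eq:hess} is negative semidefinite with kernel $T(Y_0)^\perp$. By \eqref{eq:Y0}, it is negative definite on the tangent space of $X$. So for $Z$ near $U_\rho V_\rho^T$, the function $\ip{Z}{\cdot}$ has a nondegenerate critical point $Y\in X$. By transversality, $Z$ is the sum of an element of $K$ and a normal vector of $\D_\rho$ at $Y$ whose matrix $P$ is close to $I$. Hence $Y$ is a global maximizer, and the critical value is $v(Z)$.

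Complexify $X$ near $Y_0$. The pairs $(Y,Z)$ with $Y$ critical for $\ip{Z}{\cdot}$ form a vector bundle over it. The nondegenerate pairs form the complement of a proper analytic subset, which is connected. So the germs of all nondegenerate critical values are analytic continuations of $v$. Since $v$ is semialgebraic, Lemma \ref{lem:solv} shows that they are all $N$-solvable.

Second, we show that the rotations interact. For $\tau\in K$ near $\tau_0=P_K(UV^T)$, let $\psi(\tau)$ be the maximum of $\ip{E'}{Y''}$ over $Y''\in\D_j'$ near $Y'$ with $P_KY''=-\tau$. The point $Y'$ maximizes $\ip{E'}{\cdot}$ on all of $\D_j'$. By \eqref{eq:hess}, applied in $T^\perp$, the Hessian there has kernel $T(Y_0)^\perp$. By (iii) and \eqref{eq:Y0}, the constrained maximum is therefore nondegenerate. So $\psi$ is analytic and algebraic, and its gradient vanishes at $\tau_0$. Its Hessian is negative semidefinite with kernel $P_K(T(Y_0)^\perp)$. This kernel is not all of $K$, because $K\cap T(Y_0)\ne0$.

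Let $-\mathcal B$ be the pullback of this Hessian to the skew matrices by the map in (i). Then $\mathcal B$ is nonzero and positive semidefinite, and its rank is at most $q<d$. Replace $(U,V)$ by $(UO,VO)$ for a general $O\in SO(k)$. This leaves $UV^T$, $Y_0$ and (i)--(iii) unchanged. The skew matrices of rank two span all skew matrices, so now $\mathcal B(J_i,J_i)>0$ for every $i$. By the rank bound, the $J_i$ are not pairwise $\mathcal B$-orthogonal. Thus some $\mathcal B(J_i,J_l)$ with $i\ne l$ is a nonzero function of $O$. By permuting the blocks, all of them are, so none vanishes at a general $O$. Consequently $h=\psi(P_K(UO(\theta)V^T))$ is algebraic in $z$ and satisfies
\[
\frac{\partial^2h}{\partial\theta_i\partial\theta_l}(0)=-\mathcal B(J_i,J_l)\ne0\qquad(i\ne l).
\]

Third, let $M_0$ be a paired matrix. By \eqref{eq:hess}, $\D^0$ is a nondegenerate critical manifold of $\ip{UM_0V^T}{\cdot}$ on $\D_\rho$ near $Y_0$. By transversality, $X_0$ is one on $X$. Put
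\[
Z=UM_0V^T+\epsilon\big(UM_1(\alpha,\beta)V^T+E'\big).
\]
On $X_0$, eliminating $Y''$ turns the coefficient of $\epsilon$ in $\ip{Z}{\cdot}$ into \eqref{eq:torus}. By (P), there is a critical value $\epsilon g(\alpha,\beta)+O(\epsilon^2)$ on $X$, nondegenerate for small $\epsilon\ne0$, with $g$ as in Lemma \ref{lem:torus}. By the first step and Lemma \ref{lem:solv}(b), $g$ is $N$-solvable. This contradicts Lemma \ref{lem:torus}.
\end{proof}

\section{Conclusion}
For every operator that certifies rank $r\ge11$, problem \eqref{eq:noisy} is either solved by singular value thresholding or needs eigenvalue problems of size exponential in $r$. For every operator with a small nonzero kernel, as in Theorem \ref{thm:exact}, problem \eqref{eq:exact} needs eigenvalue problems of size exponential in $m$. These results concern exact formulas, and they place no limit on numerical approximation.

As bounds for all such operators, both are optimal up to the constant in the exponent. If $K$ is spanned by one matrix $W$, the graph of $t\mapsto\norm{Z+tW}_*$ lies on the plane curve
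\[
\prod_{s\in\{\pm1\}^m}\Big(g-\sum_is_i\sigma_i(Z+tW)\Big)=0,
\]
which has degree $2^m$. At a minimum, the $t$-derivative of the reduced equation vanishes. By B\'ezout's theorem, the optimal value of \eqref{eq:exact} then has degree at most $4^m$ over the field of the entries of $Z$ and $W$. For \eqref{eq:noisy}, give the first entry weight $\frac12$ and all others weight $1$. The optimal value is the minimum over $t$ of $t^2/2+\sum_i\phi(\sigma_i(X+te_1e_1^T))$, where $\phi$ is the Huber function with branches $\sigma^2/2$ and $\pm\lambda\sigma-\lambda^2/2$. The same argument gives degree at most $4\cdot9^m$.

We have not classified problem \eqref{eq:exact} for operators with large kernels, and we have not treated the $\ell_1$ and $\ell_{2,1}$ noise models of LRR. Lemma \ref{lem:torus} asks only for nonvanishing mixed derivatives, so it may be useful for these problems as well.

\end{document}
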